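# The Breakdown Point of Linear Fitted Value Regression under Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust offline reinforcement learning (RL) methods often replace the critic's least-squares step with a robust regression. Robust IQL, for example, uses the Huber loss. We determine how much corruption any such replacement can tolerate. We study policy evaluation with linear features and infinitely many on-policy transitions, a randomly placed fraction $c<1/2$ of which have arbitrary rewards and next states. The critical discount factor is

$$\Gamma(c)=\sup_{1<p<\infty}\frac1{C_p}\Big(\frac{1-2c}{1-c}\Big)^{1/p},$$

where $C_p$ is the norm of the centering operator on $L_p$. If $\gamma>\Gamma(c)$, every deterministic map from features and Bellman targets to weights has a spurious fixed point on some deterministic, realizable MDP. Moreover, all regression- and rotation-equivariant maps diverge on one common instance, from suitable arbitrarily small initial errors. If $\gamma<\Gamma(c)$, an explicit equivariant rule converges geometrically to the true value function on every deterministic, realizable MDP. The best breakdown point, for worst-case features and initialization, is therefore $(2+o(1))(1-\gamma)$ as $\gamma\to1$. At $\gamma=0.99$ it is below $3\%$, although on these MDPs the data identify the value function at every rate below $50\%$.

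## 1 Introduction

Offline datasets can contain wrong rewards and wrong next states. Both enter a critic through its regression target $r+\gamma V(s')$, so robust regression is a natural defense. Yang et al. (2024) take this approach in Robust IQL (RIQL). They observe that dynamics corruption can make the values of implicit Q-learning (IQL) explode, and their ablation finds the Huber loss to be the most useful of three modifications.

Their theory leaves the feedback between successive regressions largely open. Their Theorem 3 takes the value function as given. Their Lemma 5 treats one regression with one-hot features and zero-mean noise. In practice, features are shared between states, and each fit produces the targets of the next. We ask: *how much corruption could the critic tolerate if Huber regression were replaced by the best possible regression method?*

We answer this question for linear policy evaluation with infinite on-policy data. As in the RIQL benchmarks, the attacked transitions are chosen at random, at rate $c$. A regression rule may be any deterministic function of the joint distribution of features and targets. We require it to converge to the true values, from every initialization, whenever the features fit the clean transitions exactly. On clean data, least squares meets this requirement at every discount factor.

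Under corruption, no rule meets it when $\gamma>\Gamma(c)$ (Theorem 3). This lower bound needs no convexity, continuity, symmetry or computational restriction. For equivariant rules, next-state corruption alone can force geometric value explosion (Theorem 4). When $\gamma<\Gamma(c)$, filtering the targets and then running an $L_p$ regression succeeds (Theorem 8). Finally, the corrupted data identify the values for all $c<1/2$ (Proposition 11), so the threshold is a cost of learning by repeated regression.

## 2 Related Works

**Robust Offline RL.** The closest work is Zhang et al. (2022), who put robust regression oracles inside value iteration for linear MDPs and prove an information-theoretic lower bound on the optimality gap. Ye et al. (2023) study general function classes, and Tran et al. (2025) study sparse linear MDPs. These guarantees use completeness-type conditions on the function class. Maity and Mitra analyze temporal-difference learning under reward contamination (2025) and tabular Q-learning under reward and state corruption (2026). We assume no completeness, and our lower bounds hold on instances where exact recovery is information-theoretically possible.

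**Stability of Bootstrapping.** On-policy least-squares evaluation is a contraction (Tsitsiklis and Van Roy, 1997). Off-policy sampling and expansive approximators can cause divergence or error amplification (Baird, 1995; Gordon, 1995; Tsitsiklis and Van Roy, 1996; Wang et al., 2021). Perdomo et al. (2023) separate fitted iteration from direct linear estimators on clean data. Patterson et al. (2023) point out that clipped semi-gradient updates minimize no known loss, and propose robust Bellman objectives. We know of no earlier threshold that covers all regression rules.

**Robust Statistics.** For a single equivariant regression, the best asymptotic breakdown point is $1/2$ (Rousseeuw and Leroy, 1987). Our filter follows the idea of comparing all clean distributions compatible with the data (Donoho and Liu, 1988). The constant $C_p$ is due to Franchetti (1990), and Móri (2009) gave a proof through two-point distributions.

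## 3 Preliminaries

**RL with Linear Features.** We consider a finite MDP with discount factor $\gamma\in(0,1)$ and a terminal state $\bot$. The data distribution is $\mu(s,a)=\mu(s)\pi_\mu(a\mid s)$, and $\|\cdot\|_p$ is the $L_p(\mu)$ norm. The features $\phi(s,a)$ on the support of $\mu$ span $\mathbb R^d$, where $d$ is arbitrary. We write

$$Q_w(s,a)=\langle\phi(s,a),w\rangle,\qquad V_w(s)=\mathbb E_{a\sim\pi_\mu(\cdot\mid s)}Q_w(s,a),\qquad V_w(\bot)=0.$$

This $V_w$ is the exact value step of IQL (Kostrikov et al., 2022) at expectile $\tau=1/2$. If each state has one action, it is the exact value step for every $\tau$.

**Clean Data and Corrupted Data.** Let $\mathcal P$ be the law of a clean transition $(s,a,r,s')$ with $(s,a)\sim\mu$.

**Assumption 1 (On-Policy Data).** $\mathcal P(s'=\bar s)\le\mu(\bar s)$ for every state $\bar s\ne\bot$.

This holds for stationary data and for data made of complete episodes.

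**Assumption 2 (Randomly Placed Corruption).** The observed law is $\mathcal D=(1-c)\mathcal P+c\,\mathcal C$, where $0<c<1/2$. Here $\mathcal C$ is any finitely supported law of $(s,a,r,s')$ whose $(s,a)$-marginal is $\mu$.

An *instance* consists of an MDP, features and data satisfying both assumptions. It is *noiseless* if some $w^*$ satisfies $r+\gamma V_{w^*}(s')=Q_{w^*}(s,a)$ almost surely under $\mathcal P$. In that case $Q_{w^*}=Q^{\pi_\mu}$ on the support of $\mu$. In particular, an instance is noiseless if the MDP is deterministic and $Q^{\pi_\mu}$ is realizable. Throughout, we put

$$\rho=\frac{1-2c}{1-c},\qquad\text{so that}\qquad(1-c)\rho=1-2c,\qquad(1-c)(1-\rho)=c.\tag{1}$$

**Regression Rules.** A *rule* $R$ is any deterministic map from finitely supported laws of $(\phi,y)\in\mathbb R^d\times\mathbb R$ with spanning features to $\mathbb R^d$, defined for every $d$. It may depend on $\gamma$ and $c$. Its critic is

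$$w_{k+1}=R\Big(\operatorname{law}_{\mathcal D}\big(\phi(s,a),\ r+\gamma V_{w_k}(s')\big)\Big).\tag{2}$$

We say that $R$ *tolerates* $(\gamma,c)$ if $w_k\to w^*$ on every noiseless instance and from every $w_0$. We call $R$ *equivariant* if both of the following hold:

- Replacing $y$ by $y+\langle\phi,v\rangle$ adds $v$ to the output.
- Replacing $\phi$ by $U\phi$, for an orthogonal matrix $U$, multiplies the output by $U$.

**The Centering Constant.** For $1<p<\infty$, let

$$C_p=\max_{0<\theta<1}\big(\theta^{p-1}+(1-\theta)^{p-1}\big)^{1/p}\Big(\theta^{\frac1{p-1}}+(1-\theta)^{\frac1{p-1}}\Big)^{1-1/p}.\tag{3}$$

We use the following results of Franchetti and Móri, collected in Shargorodsky and Sharia (2020, Section 1). On any probability space,

$$\|\xi-\mathbb E\xi\|_{L_p}\le C_p\|\xi\|_{L_p}.\tag{4}$$

Equality holds for some $\xi$ taking one positive and one negative value. Also $1\le C_p\le2$, $C_2=1$, $C_3=1.0957\ldots$, and $C_p\to2$ as $p\to\infty$. We define $\Gamma(c)=\sup_{p>1}\rho^{1/p}/C_p$, and note that $\Gamma(c)\ge1/2$.

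## 4 Value Regression under Data Corruption

We first explain the mechanism in a single regression and then state the lower bounds for the full iteration.

### 4.1 Key Observation

Take $n$ equally likely features $e_i-\mathbf 1/n$, which represent the vectors with zero sum. Let $g$ be such a vector with two distinct values, and let $\bar g_i$ denote the value other than $g_i$. Suppose that the true values are zero, and that the clean target at $i$ is $g_i+u$ with probability $\rho$ and zero otherwise. Let the corrupted target be $g_i-\bar g_i$.

By (1), the target minus $g_i$ equals $u$, $-g_i$ or $-\bar g_i$ with probabilities $1-2c$, $c$ and $c$. This law is the same for every $i$, so an equivariant rule must return $g$. The $L_p$ error of the clean targets is thus multiplied by

$$\frac{\|g\|_p}{\rho^{1/p}\|g+u\|_p},$$

which can be arbitrarily close to $C_p\rho^{-1/p}$.

One step of expansion does not imply failure, since the iteration may contract in another norm. The output errors must also supply the next targets without violating Assumption 1. Our main technical result, Lemma 12, shows that this loop can be closed whenever $\gamma>\Gamma(c)$. It combines copies of the example at many scales, with the exponent $p$ changing slowly from one scale to the next.

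### 4.2 Theoretical Analysis

**Theorem 3 (Lower Bound for All Rules).** Let $\gamma>\Gamma(c)$. For every rule $R$, there is a noiseless instance on which (2) has a fixed point $z$ with

$$\|Q_z-Q^{\pi_\mu}\|_p\ \ge\ \|Q^{\pi_\mu}\|_p\ >\ 0\qquad\text{for all }p\ge1.$$

The MDP is deterministic, only rewards are corrupted, and all clean and corrupted rewards lie in $[-1,1]$.

This fixed point is no more accurate than predicting zero everywhere. The instance depends on the rule. For equivariant rules, one instance suffices and the error is unbounded.

**Theorem 4 (Value Explosion).** Let $\gamma>\Gamma(c)$. There are an instance, a vector $g\ne0$ and a number $\Lambda>1$ such that every equivariant rule satisfies

$$w_0=tg\quad\Longrightarrow\quad w_k=\Lambda^k\,tg\qquad\text{for all }t\in\mathbb R,\ k\ge0.$$

The instance has one action per state, zero rewards (so $w^*=0$), and features of Euclidean norm at most $2$. Only next states are corrupted.

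Both theorems are proved in Appendices A.1 and A.2.

**Remark 5.** Theorem 4 covers the RIQL critic with exact regressions when all its heads are linear in the same features. Huber regression is equivariant if ties are broken by least squares. The ensemble members then coincide, and with one action the expectile step returns the same weights. No choice of Huber threshold, ensemble size, quantile or expectile prevents the explosion.

## 5 A Rule That Attains the Threshold

We now match the lower bound with a rule that has two components. Fix $1<p<\infty$. The proofs are in Appendix A.3.

### 5.1 Target Filtering

Let $\nu$ be a finitely supported law on $\mathbb R$. Call a probability law $P$ *compatible* with $\nu$ if $(1-c)P\le\nu$. Let $I(\nu)$ be the set of numbers $t$ such that

$$|t-m|\le\rho^{-1/p}\,\|y-m\|_{L_p(P)}\qquad\text{for all }m\in\mathbb R\text{ and all compatible }P.\tag{5}$$

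**Lemma 6.** $I(\nu)$ is a nonempty compact interval.

The filtered target $F(\phi)$ is the midpoint of $I(\operatorname{law}(y\mid\phi))$.

### 5.2 The $L_p$ Loss for Value Function Learning

The next lemma is a form of the classical link between $C_p$ and best approximation in $L_p$. We include a proof for completeness.

**Lemma 7.** If $\hat w$ minimizes $\|F-Q_w\|_p$, then $\|Q_{\hat w}-Q_v\|_p\le C_p\|F-Q_v\|_p$ for every $v$.

### 5.3 Overall Algorithm

The rule $R_p$ filters the targets and returns the unique minimizer of $\|F-Q_w\|_p$. It is equivariant, because shifting $\nu$ shifts $I(\nu)$ by the same amount.

**Theorem 8 (Matching Upper Bound).** Let $\gamma<\Gamma(c)$, and choose $p$ so that $G=C_p\rho^{-1/p}<1/\gamma$. On every instance, and for all $w_0$ and $v$, the iterates of $R_p$ satisfy

$$\|Q_{w_k}-Q_v\|_p\le(\gamma G)^k\|Q_{w_0}-Q_v\|_p+\frac{G}{1-\gamma G}\,\big\|r+\gamma V_v(s')-Q_v(s,a)\big\|_{L_p(\mathcal P)}.$$

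In particular, $R_p$ tolerates $(\gamma,c)$.

The bound does not depend on the size of the corrupted values. It also applies to stochastic and misspecified instances, where taking $v=0$ shows that the iterates stay bounded.

**Corollary 9 (Optimal Breakdown Point).** For $\gamma>1/2$, put

$$\rho^*=\inf_{p>1}(\gamma C_p)^p,\qquad c^*(\gamma)=\frac{1-\rho^*}{2-\rho^*}.$$

Some rule tolerates $(\gamma,c)$ if $c<c^*(\gamma)$, and none does if $c>c^*(\gamma)$. As $\gamma\to1$, we have $c^*(\gamma)=(2+o(1))(1-\gamma)$. For $\gamma\ge0.92$,

$$\frac{1-\gamma^2}{2-\gamma^2}\le c^*(\gamma)\le\frac{1-\gamma^3}{2-\gamma^3}.$$

## 6 Comparisons

We compare this optimum with the Huber loss and with the information available in the data. The proofs are in Appendix A.4.

**Proposition 10 (Huber Regression).** Let $R$ return any minimizer of the Huber loss with threshold $\delta>0$. If $\gamma<\rho/2$, then on every noiseless instance

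$$\limsup_k\|Q_{w_k}-Q_{w^*}\|_1\le\frac{2\delta}{\rho-2\gamma}.$$

If $\gamma>\rho/2$, there is a noiseless instance with one feature on which $w_k\to\infty$ from every sufficiently large $w_0$.

**Proposition 11 (Identifiability).** On a noiseless instance, for any $\gamma<1$ and $c<1/2$, the vector $w^*$ is the only $w$ such that

$$\mathcal D\big(r+\gamma V_w(s')=Q_w(s,a)\ \big|\ \phi(s,a)\big)\ge1-c\quad\text{almost surely.}$$

The RIQL experiments use $\gamma=0.99$, where these results give the following worst-case rates.

| Method | Critical corruption rate at $\gamma=0.99$ |
|---|---|
| Iterated Huber regression | $0$ |
| Best iterated regression rule | between $1.9\%$ and $2.9\%$ |
| Search for a Bellman-consistent $w$ | at least $50\%$ |

Our instances use worst-case features and replacement values, so they do not conflict with the good benchmark performance of RIQL at $c=0.3$. They show that a recovery guarantee at that rate needs more than realizability, deterministic dynamics and on-policy data, whichever regression rule is used.

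## 7 Conclusion

We have found the optimal breakdown point of linear fitted evaluation under randomly placed reward and next-state corruption, in the infinite-data limit. Better regression can improve on the Huber loss, but only up to a rate of about $2(1-\gamma)$. Going further requires additional assumptions or an algorithm outside (2), such as one that uses memory, fresh randomness or the next-state features themselves. We leave open the boundary case $\gamma=\Gamma(c)$, finite-sample versions of $R_p$, and the exact threshold for $\tau>1/2$ with several actions.

## A Theoretical Analysis

### A.1 The Balance Lemma

Let $\gamma>\Gamma(c)$, and fix a rational number $\gamma_0\in(\Gamma(c),\gamma)$. A *tile* is a random pair

$$(X,Y)=(\xi-\mathbb E\xi,\ \xi/\gamma_0),$$

where $\xi$ takes exactly two values. Its two outcomes $(x_+,y_+)$ and $(x_-,y_-)$ satisfy

$$x_+>0>x_-,\qquad x_+-x_-=\gamma_0(y_+-y_-).\tag{6}$$

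Conversely, any four numbers satisfying (6) define a tile, with $\Pr(X=x_+)=|x_-|/(x_+-x_-)$. On each tile, $u=\gamma_0Y-X$ is constant. Nonzero multiples of tiles are tiles.

In the construction, $X$ will be the error that a regression produces, and $Y$ the next-state error needed to produce it.

**Lemma 12 (Balance).** There is a finite mixture of integer-valued tiles such that

$$\rho\Pr(Y=x)\le\Pr(X=x)\qquad\text{for every integer }x.$$

The smoothing step below is modeled on Pólya's theorem on multipliers of positive polynomials (Hardy et al., 1934).

*Proof.* Choose $\rho'$ with $\rho<\rho'<\rho\gamma_0/\Gamma(c)$. For every $p>1$, we have $\rho'^{1/p}/C_p\le(\rho'/\rho)\Gamma(c)<\gamma_0$. Hence

$$(\gamma_0C_p)^p>\rho'\quad\text{for all }p>1,\qquad\text{and in particular }\rho'<\gamma_0^2.\tag{7}$$

**A tile for every exponent.** For a tile with nonzero values, put $h(p)=\mathbb E|X|^p-\rho'\,\mathbb E|Y|^p$ for $p\in\mathbb R$. We use three kinds of tiles.

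- The *bottom* tile has $\xi=\pm1$ with equal probabilities. By (7), $h(p)=1-\rho'\gamma_0^{-p}>0$ for all $p\le2$.
- For each $p\ge2$, take a two-valued $\xi$ with nonzero values that attains equality in (4). Then $h(p)=\big((\gamma_0C_p)^p-\rho'\big)\mathbb E|Y|^p>0$, and $h$ remains positive near $p$.
- The *top* tile has $\xi=1/2$ with probability $\theta$, and $\xi=-1/2$ otherwise. Thus $x_+=1-\theta$ and $|Y|=1/(2\gamma_0)$. Since $\gamma_0>1/2$, we can choose $\theta$ so that $x_+>|Y|$.

For the top tile, there is then a number $p_1>3$ such that

$$\theta x_+^p>2|Y|^p\qquad\text{for all }p\ge p_1-1.\tag{8}$$

Cover $\mathbb R$ by $(-\infty,2)$, $(p_1-1,\infty)$ and finitely many open subsets of $(1,p_1)$, each carrying a tile whose $h$ is positive on it. This is possible because $[2,p_1-1]$ is compact. Call these tiles $(X_j,Y_j)$, and let $\chi_j$ be a continuous partition of unity subordinate to the cover. Then $\sum_j\chi_jh_j>0$ everywhere. Only the bottom tile has weight on $(-\infty,1]$, and only the top tile has weight on $[p_1,\infty)$.

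**Mixing over scales.** For small $\varepsilon>0$, mix the tiles $\pm e^\ell(X_j,Y_j)$, using a fair sign and the unnormalized density

$$m_j(\ell)=\chi_j(\varepsilon\ell)\,e^{-\varepsilon\ell^2/2}\,\mathbf 1\{0\le\varepsilon\ell\le p_1+1\}.$$

Up to normalization, the density of $\log|X|$ minus $\rho'$ times the density of $\log|Y|$ is

$$\Delta(\ell)=\sum_j\mathbb E\big[m_j(\ell-\log|X_j|)-\rho'\,m_j(\ell-\log|Y_j|)\big].$$

Put $p=\varepsilon\ell$. Only finitely many shifts $b$ occur in this sum, and each satisfies

$$e^{-\varepsilon(\ell-b)^2/2}=e^{-\varepsilon\ell^2/2}\,e^{pb}\,e^{-\varepsilon b^2/2}.$$

We check that $\Delta\ge0$ everywhere once $\varepsilon$ is small.

1. Suppose $1/2\le p\le p_1+1/2$. All indicators equal one. As $\varepsilon\to0$, the quantity $e^{\varepsilon\ell^2/2}\Delta(\ell)$ converges to $\sum_j\chi_j(p)h_j(p)$, uniformly in $p$. The limit has a positive minimum on this interval.
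2. Suppose $p<1/2$. Only the bottom tile contributes. If its negative term is nonzero, then $\ell\ge\log|Y|>0=\log|X|$, so its positive term is not cut off. The ratio of the negative term to the positive term is at most $\rho'\gamma_0^{-p}<1$.
3. Suppose $p>p_1+1/2$. Only the top tile contributes. If its negative term is nonzero, then the term for $x_+$ is not cut off, because $x_+>|Y|$. By (8), this term dominates as soon as $e^{-\varepsilon(\log x_+)^2/2}\ge1/2$.

Both $X$ and $Y$ are symmetric under the mixture. Therefore

$$\rho'\Pr(Y\in J)\le\Pr(X\in J)\qquad\text{for every interval }J.\tag{9}$$

Moreover, $|X|$ and $|Y|$ are bounded away from zero and infinity.

**Rounding.** Write $\gamma_0=n_1/n_2$ with positive integers $n_1<n_2$, and put $B=n_2+1$. Choose a positive integer $L$ such that

$$\rho\,(2L+4B+1)<\rho'(2L+1).\tag{10}$$

Multiply all tiles by a large number $T$, which preserves (9). Let $U$ and $U'$ be independent of each other and of the tile, and uniform on the integers in $[-L-2B,L+2B]$ and $[-L,L]$, respectively. With $k=\lfloor(x_+-x_-)/n_1\rfloor$, replace each tile by

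$$\hat x_+=\lfloor x_+\rfloor+U,\qquad\hat x_-=\hat x_+-n_1k,\qquad\hat y_+=\lfloor y_+\rfloor+U',\qquad\hat y_-=\hat y_+-n_2k.$$

Apart from the added $U$ or $U'$, each number moves by at most $B$. For large $T$, the new numbers satisfy (6). The probabilities of the two outcomes change by factors $1+o(1)$, uniformly as $T\to\infty$.

Fix an integer $x$, and let $J=[x-L-B,x+L+B]$. If $x_\pm\in J$, then exactly one value of $U$ gives $\hat x_\pm=x$. At most one value of $U'$ gives $\hat y_\pm=x$, and none does unless $y_\pm\in J$. Hence, uniformly in $x$,

$$\Pr(\hat X=x)\ge(1-o(1))\frac{\Pr(X\in J)}{2L+4B+1},\qquad\Pr(\hat Y=x)\le(1+o(1))\frac{\Pr(Y\in J)}{2L+1}.$$

By (9) and (10), the required inequality holds for large $T$. The new tiles are bounded and integer-valued, so there are finitely many of them. ∎

### A.2 Proof of Theorems 3 and 4

**Blocks and Features.** For each tile of positive weight in Lemma 12, create a *block* of $n=x_+-x_-$ *cells*. Divide the tile's weight equally among its cells, and call the resulting distribution on cells $m$.

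The parameter space consists of vectors indexed by cells that sum to zero in each block. We identify it isometrically with $\mathbb R^d$. Cell $i$ has the feature $\phi_i=e_i-\mathbf 1_{\rm block}/n$. These features span the space, have norm below one, and satisfy $\langle\phi_i,w\rangle=w_i$.

Define a law $\Pi_t$ of $(\phi,y)$ as follows. Draw $i\sim m$ and set $\phi=\phi_i$. With $u$ and $x_\pm$ taken from the block of $i$, let $y$ be

$$tu,\quad-tx_+,\quad-tx_-\qquad\text{with probabilities}\qquad1-2c,\quad c,\quad c.$$

**Labels and Transitions.** A *labeling* assigns $(g_i,y_i)=(x_+,y_+)$ to $|x_-|$ cells of each block, and $(g_i,y_i)=(x_-,y_-)$ to the rest. Then $g$ sums to zero in each block, and $\gamma_0y_i=g_i+u$. For $i\sim m$, the pair $(g_i,y_i)$ has the law of $(X,Y)$ in Lemma 12. Let $\bar g_i$ be the element of $\{x_+,x_-\}$ other than $g_i$. Note that $\Pi_t$ does not depend on the labeling.

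Given a labeling, define a kernel $K(\cdot\mid i)$. With probability $1-\rho$ it returns $\bot$. Otherwise it draws a cell $j$ from $m$ conditioned on $g_j=y_i$. Lemma 12 shows that this event has positive probability, and that

$$\sum_im(i)K(j\mid i)=m(j)\,\frac{\rho\Pr(Y=g_j)}{\Pr(X=g_j)}\le m(j).\tag{11}$$

**Proof of Theorem 4.** Fix any labeling. The states in the data are the cells, with $\mu=m$, one action each, zero rewards and transition kernel $K$. Assumption 1 is (11).

A corrupted transition from $i$ points to an additional state outside the support of $\mu$, whose feature $\tilde\phi_i$ satisfies

$$\langle\tilde\phi_i,g\rangle=(g_i-\bar g_i)/\gamma_0=\pm(y_+-y_-).$$

Both $y_+$ and $y_-$ occur as coordinates of $g$. We can therefore take $\tilde\phi_i$ to be a difference of two cell features, which has norm at most $2$.

Let $\Lambda=\gamma/\gamma_0>1$, and suppose that $w_k=tg$. By (1), the target at cell $i$ is $\Lambda t(g_i+u)$, $0$ or $\Lambda t(g_i-\bar g_i)$, with probabilities $1-2c$, $c$ and $c$. Subtracting $\langle\phi_i,\Lambda tg\rangle$ gives exactly the law $\Pi_{\Lambda t}$.

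Permutations of the cells within blocks act orthogonally on the parameter space and preserve this law. The only parameter fixed by all of them is zero. An equivariant rule therefore has $R(\Pi_{\Lambda t})=0$, and so $w_{k+1}=\Lambda tg$. Induction completes the proof. ∎

**Proof of Theorem 3.** Fix a small $t>0$, specified below, and let $z=R(\Pi_t)$. We choose the labeling after seeing $z$. In each block, give the label $x_+$ to the $|x_-|$ cells with the largest coordinates $z_i$, breaking ties arbitrarily. Put

$$w^*=-tg,\qquad f=z-w^*=z+tg.$$

In each block, the average of $z$ over the cells labeled $x_+$ is nonnegative, and both $z$ and $g$ sum to zero. Hence the averages of $f$ over the two label classes are

$$\kappa tx_+\quad\text{and}\quad\kappa tx_-\tag{12}$$

for some $\kappa\ge1$ that depends on the block.

*The MDP.* The states are the cells, with $\mu(j)=m(j)$. An action at state $j$ is a pair $(i,s')$, where $i$ is a cell in the block of $j$, and $s'$ is a cell or $\bot$. This action has feature $\phi_i$ and leads deterministically to $s'$.

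The behavior policy first draws $i$. With probability $\gamma_0/(\gamma\kappa)<1$, it draws $i$ uniformly from the label class of $j$ in its block. Otherwise it draws $i$ uniformly from the whole block. It then draws $s'\sim K(\cdot\mid i)$.

If $j\sim m$, then $i\sim m$, so (11) gives Assumption 1. Since $f$ averages to zero on each block, (12) gives

$$\gamma V_f(j)=\gamma_0\,t\,g_j.\tag{13}$$

Define the reward of the action $(i,s')$ as $r=w_i^*-\gamma V_{w^*}(s')$. The instance is then noiseless, with $Q^{\pi_\mu}=Q_{w^*}$.

*The fixed point.* At $w=z$, the clean target is

$$r+\gamma V_z(s')=-tg_i+\gamma V_f(s').$$

If $s'=\bot$, this equals $-tg_i$. Otherwise, by (13), it equals $-tg_i+\gamma_0ty_i=tu$. On a corrupted transition, keep $s'$ and change the reward so that the target at $w=z$ becomes $-t\bar g_i$. By (1), the observed law of features and targets is exactly $\Pi_t$. Thus $z$ is a fixed point of (2).

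*The bounds.* Conditional Jensen's inequality on the label classes, together with (12), gives $\|Q_f\|_p\ge\|Q_{tg}\|_p=\|Q^{\pi_\mu}\|_p>0$.

Clean rewards are at most $2t\max_i|g_i|$ in absolute value, and corruption changes them by at most $t(2\max_i|g_i|+\max|u|)$. These bounds do not depend on $z$ or on the labeling. We can therefore fix $t$ in advance so that all rewards lie in $[-1,1]$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 6.** Each pair $(P,m)$ in (5) defines a compact interval. A family of compact intervals has a common point if every two of them meet, so it suffices to check pairs.

If $P$ and $P'$ are compatible, then $\max(P,P')\le\nu/(1-c)$. The measure $\eta=\min(P,P')$ therefore has mass at least $2-1/(1-c)=\rho$. By Minkowski's inequality,

$$\rho^{1/p}|m-m'|\le\|m-m'\|_{L_p(\eta)}\le\|y-m\|_{L_p(P)}+\|y-m'\|_{L_p(P')}.$$

So the intervals for $(P,m)$ and $(P',m')$ meet. ∎

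**Proof of Lemma 7.** Put $q=Q_{\hat w}-Q_v$ and $e=F-Q_{\hat w}$. The claim is immediate if $e=0$ almost surely. Otherwise, first-order optimality gives $\mathbb E[q\,|e|^{p-1}\operatorname{sign}e]=0$.

Under the probability measure proportional to $|e|^p\mu$, the variable $\xi=(q+e)/e$ therefore has mean one. Applying (4) to $\xi$ yields

$$\mathbb E\big[|q|^p;\,e\ne0\big]\le C_p^p\,\mathbb E\big[|q+e|^p;\,e\ne0\big].$$

On $\{e=0\}$ we have $|q|=|q+e|$. Adding the two parts and using $C_p\ge1$ proves the lemma. ∎

**Proof of Theorem 8.** Let $y=r+\gamma V_{w_k}(s')$. By Assumption 2, the clean law of $y$ given $\phi$ is compatible with the observed law of $y$ given $\phi$. Apply (5) with $m=\langle\phi,v\rangle$, take $p$-th powers and average. This gives

$$\|F-Q_v\|_p\le\rho^{-1/p}\|y-Q_v\|_{L_p(\mathcal P)}.$$

Assumption 1 and Jensen's inequality give $\|V_{w_k}(s')-V_v(s')\|_{L_p(\mathcal P)}\le\|Q_{w_k}-Q_v\|_p$. Combining these bounds with Lemma 7,

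$$\|Q_{w_{k+1}}-Q_v\|_p\le\gamma G\,\|Q_{w_k}-Q_v\|_p+G\,\|r+\gamma V_v(s')-Q_v\|_{L_p(\mathcal P)}.$$

Iterating proves the bound. On a noiseless instance, take $v=w^*$. ∎

**Proof of Corollary 9.** By (1), $c=(1-\rho)/(2-\rho)$, which is decreasing in $\rho$. If $\rho>\rho^*$, then $\gamma<\Gamma(c)$ and Theorem 8 applies.

If $\rho<\rho^*$, then $\rho^{1/p}/C_p\le\gamma(\rho/\rho^*)^{1/p}$, which stays uniformly below $\gamma$ on every bounded range of $p$. Also $\rho^{1/p}/C_p\to1/2<\gamma$ as $p\to\infty$. Hence $\Gamma(c)<\gamma$ and Theorem 3 applies.

The two factors in (3) are the $L_p$ and $L_{p/(p-1)}$ norms of the vector $(\theta,1-\theta)$ under the weights $(1/\theta,1/(1-\theta))$. By Hölder's inequality, $\log C_p$ is convex in $1/p$. It is minimal at $p=2$, so $C_p$ is nondecreasing on $[2,\infty)$. The equality case of Hölder's inequality also shows that the product in (3) exceeds one when $p\ne2$ and $\theta\ne1/2$.

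Suppose that $p_0>2$ and $\gamma C_{p_0}\ge1$. Then $(\gamma C_p)^p\ge\gamma^{p_0}$ for $p\le p_0$, and $(\gamma C_p)^p\ge1$ for $p\ge p_0$. Taking $p=2$ for the upper bound, we obtain

$$\gamma^{p_0}\le\rho^*\le\gamma^2.$$

For $\gamma\ge0.92$, we may take $p_0=3$. As $\gamma\to1$, we may take $p_0$ arbitrarily close to $2$, which gives the asymptotic formula. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 10.** The derivative of the Huber loss is $\psi(x)=\max\{-1,\min\{1,x/\delta\}\}$.

*Stability.* Put $q=Q_{w_{k+1}}-Q_{w^*}$ and $e=r+\gamma V_{w_k}(s')-Q_{w^*}$. Pointwise,

$$q\,\psi(e-q)\le2(|e|+\delta)-|q|.$$

Indeed, the left side equals $-|q|$ when $|q|\ge|e|+\delta$, and it is at most $|q|$ otherwise. First-order optimality gives

$$0=\mathbb E_{\mathcal D}[q\,\psi(e-q)]\le(1-c)\big(2\,\mathbb E_{\mathcal P}|e|+2\delta-\|q\|_1\big)+c\,\|q\|_1.$$

By Assumption 1, it follows that $\|q\|_1\le(2/\rho)\big(\gamma\|Q_{w_k}-Q_{w^*}\|_1+\delta\big)$. Iterating proves the first claim.

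*Divergence.* We use growing features, as in the example of Tsitsiklis and Van Roy (1996). Choose $\lambda$ with $1/\gamma<\lambda<2/\rho$. The clean data form one episode $s_0,\dots,s_n,\bot$, with uniform $\mu$, zero rewards and $\phi(s_i)=\lambda^i$. A corrupted transition from $s_i$ points to $s_{i+1}$, where $s_{n+1}$ is an additional state with feature $\lambda^{n+1}$.

Fix $\Lambda\in(1,\gamma\lambda)$, and suppose that $w_k\ge\delta/(\gamma\lambda-\Lambda)$. Every target equals $\gamma\lambda w_k\phi(s)$, except on the clean terminal transition. At $w=\Lambda w_k$, the negative derivative of the objective is therefore at least

$$\frac1{n+1}\Big(\frac{\lambda^n-1}{\lambda-1}-(1-2c)\lambda^n\Big).$$

This is positive for large $n$, because $\lambda<2/\rho$ means $\lambda-1<1/(1-2c)$. By convexity, every minimizer exceeds $\Lambda w_k$. ∎

**Proof of Proposition 11.** The vector $w^*$ satisfies the condition. Suppose that $w$ does too, and put $f=w-w^*$. Choose a feature value at which $|Q_f|$ attains its maximum on the support of $\mu$. Since $1-c>c$, some clean transition with this feature satisfies the Bellman equality for $w$. It also satisfies the equality for $w^*$. By Assumption 1, its next state $s'$ is terminal or lies in the support of $\mu$. Hence

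$$\|Q_f\|_\infty=\gamma|V_f(s')|\le\gamma\|Q_f\|_\infty.$$

Thus $Q_f=0$ on the support of $\mu$. Since the features span $\mathbb R^d$, we conclude that $w=w^*$. ∎
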